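# Elementary proofs of asymptotic normality for robust estimators in partially linear models with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract** Bianco, Boente, González-Manteiga and Pérez-González (Test 20:524–548, 2011) gave limit theorems for robust estimators in a partially linear model with responses missing at random. We prove their theorem on the regression parameter without empirical process theory, by summation by parts and Doob's inequality. Their hypotheses suffice, with derivative bounds in the nonparametric covariate read on an interval containing its support. Their theorem on the marginal location with a kernel estimate of the missing probability is false as printed. We prove a corrected version by moment calculations. It assumes a bounded design density, an expected kernel denominator bounded away from zero, a negligible smoothing bias and a square integrable envelope for the score.

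**Keywords** Kernel weights · Missing at random · Profile estimators · Robust estimation · Summation by parts

**Mathematics Subject Classification** 62G35 · 62F12

## 1 Introduction

In the partially linear model $y=\mathbf x^{\mathrm T}\boldsymbol\beta_0+g_0(t)+\sigma_0\epsilon$, the response depends linearly on $\mathbf x\in\mathbb R^d$ and nonparametrically on $t\in\mathbb R$. For responses missing at random, Bianco et al. (2011), henceforth BBGP, stated two central limit theorems in which a nuisance function is estimated nonparametrically. Their Theorem 3.3 concerns a robust profile estimator of $\boldsymbol\beta_0$. Their Theorem 4.3 concerns an $M$-estimator of the location of $y$, weighted by the inverse of a kernel estimate of the missing probability.

The difficulty in the first theorem is that an estimated function and an estimated scale enter a sum over the very observations that produced them. BBGP treat the scale by tightness, and for the function they refer to Bianco and Boente (2004). That method bounds the entropy of a class of smooth functions and applies a maximal inequality based on chaining. It is also used in related models by Boente et al. (2006), Henry and Rodriguez (2010) and Boente and Martínez (2024).

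We sort the observations by $t$ and sum by parts. This separates the estimated function from a random walk, which Doob's inequality controls. The fundamental theorem of calculus then removes the estimated scale. Summation by parts is not a new device. It appears as Abel's inequality in the least squares theory of Härdle et al. (2000), and Radulović and Wegkamp (2017) use integration by parts for empirical processes indexed by functions of bounded variation. Our observation is that these tools replace every empirical process argument in the robust problem.

For the second theorem, BBGP refer to Wang et al. (1997) and to $U$-statistic calculations in a technical report. Bianco et al. (2020) extend the statement to missing covariates. Theorem 4.3 of BBGP places no condition on the distribution of the covariates, and we show that it fails without one. We therefore prove a corrected statement. As in Delyon and Portier (2016), who weight by an inverse density estimate, we expand around the expectations of the kernel sums. We then use the projection familiar from Powell et al. (1989). The simplification here is that a single fourth moment bound controls the random denominators and the nonlinear remainder together, so no uniform convergence theorem for kernel estimators is needed.

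Section 2 defines the estimators. Sections 3 and 4 state the results for the regression parameter and for the marginal location, and Sect. 5 contains final comments. The technical assumptions and the proofs of the theorems are in the Appendix.

## 2 The robust estimators

Let $(y_i,\mathbf x_i,t_i,\delta_i)$, $1\le i\le n$, be independent copies of $(y,\mathbf x,t,\delta)$, where $\delta$ indicates whether $y$ is observed. The error $\epsilon$ is symmetric and independent of $(\mathbf x,t)$, and $t$ lies in a compact set $\mathcal T$. Responses are missing at random: $P(\delta=1\mid y,\mathbf x,t)=p(\mathbf x,t)$. Hence $\epsilon$ is independent of $(\mathbf x,t,\delta)$.

### 2.1 The regression parameter

Let $\psi_1$ and $\psi$ be odd scores, let $\upsilon\ge0$ be a weight function, and put $a=\delta\upsilon(\mathbf x)$. The profile function $g_{\boldsymbol\beta}$ satisfies

$$E\left[a\,\psi_1\left(\frac{y-\mathbf x^{\mathrm T}\boldsymbol\beta-g_{\boldsymbol\beta}(t)}{\sigma_{\boldsymbol\beta}}\right)\Bigm|\,t\right]=0,\tag{1}$$

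where $\sigma_{\boldsymbol\beta}$ is the residual scale. As in BBGP, $g_{\boldsymbol\beta_0}=g_0$, and $\sigma_{\boldsymbol\beta}\to\sigma_0$ as $\boldsymbol\beta\to\boldsymbol\beta_0$.

Let $\widehat g_{\boldsymbol\beta}$ estimate $g_{\boldsymbol\beta}$. BBGP solve a kernel version of (1), but the construction plays no role below. Write $\nabla$ for differentiation in $\boldsymbol\beta$. Given a scale estimate $\widehat\sigma$, set

$$e_i(\boldsymbol\beta)=\frac{y_i-\mathbf x_i^{\mathrm T}\boldsymbol\beta-\widehat g_{\boldsymbol\beta}(t_i)}{\widehat\sigma},\qquad \widehat{\mathbf z}_i(\boldsymbol\beta)=\mathbf x_i+\nabla\widehat g_{\boldsymbol\beta}(t_i),\qquad \mathbf z_i=\mathbf x_i+\nabla g_{\boldsymbol\beta_0}(t_i).$$

The estimator $\widehat{\boldsymbol\beta}$ solves

$$\mathbf S_n(\boldsymbol\beta):=\frac1n\sum_{i=1}^n a_i\,\psi(e_i(\boldsymbol\beta))\,\widehat{\mathbf z}_i(\boldsymbol\beta)=\mathbf 0.\tag{2}$$

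### 2.2 The marginal location

Let $\psi_2$ be a score, and let $\theta$ satisfy $E\psi_2((y-\theta)/\varsigma)=0$ for every $\varsigma>0$. Let $\widehat\varsigma$ estimate the marginal scale $\varsigma_0$, and put $u=(y-\theta)/\varsigma_0$. Let $\mathbf w\in\mathbb R^k$ be $(\mathbf x,t)$, or a subvector on which $p$ alone depends.

For a kernel $K$ and a bandwidth $b=b_n$, write $K_n(\mathbf v)=b^{-k}K(\mathbf v/b)$ and $K_{ij}=K_n(\mathbf w_j-\mathbf w_i)$. The estimator $\widehat\theta$ solves

$$\sum_{i=1}^nW_i\,\psi_2\left(\frac{y_i-\widehat\theta}{\widehat\varsigma}\right)=0,\qquad W_i=\delta_i\,\frac{\sum_jK_{ij}}{\sum_jK_{ij}\delta_j},\tag{3}$$

with $W_i=0$ when $\delta_i=0$. Thus $W_i$ is $\delta_i$ divided by the kernel estimate of $p(\mathbf w_i)$.

## 3 Asymptotic behavior of $\widehat{\boldsymbol\beta}$

Assumptions A1–A4 are listed in the Appendix. They require smooth bounded scores, a second moment and nondegeneracy. They also require a profile estimate that is smooth in $\boldsymbol\beta$, with errors of order $o_p(n^{-1/4})$ and of vanishing total variation in $t$. Define

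$$\mathbf A=E\psi'(\epsilon)\,E\big(p(\mathbf x,t)\upsilon(\mathbf x)\mathbf z\mathbf z^{\mathrm T}\big),\qquad \boldsymbol\Sigma=E\psi^2(\epsilon)\,E\big(p(\mathbf x,t)\upsilon^2(\mathbf x)\mathbf z\mathbf z^{\mathrm T}\big).$$

**Theorem 3.1** *Suppose that A1–A4 hold and $\widehat\sigma\xrightarrow{p}\sigma_0$. Every consistent solution of (2) satisfies*

$$\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)=\sigma_0\mathbf A^{-1}\frac1{\sqrt n}\sum_{i=1}^na_i\psi(\epsilon_i)\mathbf z_i+o_p(1)\xrightarrow{\mathcal D}N\big(\mathbf 0,\sigma_0^2\mathbf A^{-1}\boldsymbol\Sigma\mathbf A^{-1}\big).$$

Remark 6.1 derives A1–A4 from the hypotheses of Theorem 3.3 of BBGP. We do not need their assumption that $\mathbf x\upsilon(\mathbf x)$ is bounded, so $\upsilon\equiv1$ is allowed with unbounded, square integrable carriers.

## 4 Asymptotic behavior of $\widehat\theta$

### 4.1 Asymptotic normality

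Assumptions M1 and M2 in the Appendix are taken from BBGP. They require a smooth score, $E\psi_2'(u)\ne0$, $\inf p>0$, a bounded kernel of compact support, $b\to0$ and $nb^{2k}\to\infty$.

For a fixed point $\mathbf v$, let

$$f_n(\mathbf v)=EK_n(\mathbf w-\mathbf v),\qquad q_n(\mathbf v)=E\,\delta K_n(\mathbf w-\mathbf v),\qquad \omega_n=f_n/q_n.$$

Let $J=[1/2,2]$ and $H=\sup_{s\in J}\{|\psi_2(su)|+|u\psi_2'(su)|\}$. If the scale is known, that is, $\widehat\varsigma=\varsigma_0$, take instead $H=|\psi_2(u)|$. The following conditions do not appear in Theorem 4.3 of BBGP.

**D1.** $EH^2<\infty$.

**D2.** The vector $\mathbf w$ has a bounded density $f$. For some $c>0$ and all large $n$, $q_n(\mathbf w)\ge c$ almost surely.

**D3.** $E\big[H\,|q_n(\mathbf w)-p(\mathbf w)f_n(\mathbf w)|\big]=o(n^{-1/2})$.

Put $r(\mathbf w)=E(\psi_2(u)\mid\mathbf w)$ and

$$\chi=\frac{\delta}{p(\mathbf w)}\psi_2(u)-\frac{\delta-p(\mathbf w)}{p(\mathbf w)}r(\mathbf w),\qquad B_n(s)=E\big[\{p(\mathbf w)\omega_n(\mathbf w)-1\}\psi_2(su)\big].$$

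**Theorem 4.1** *Suppose that M1, M2, D1 and D2 hold and $\widehat\varsigma\xrightarrow{p}\varsigma_0$. Every consistent solution of (3) satisfies*

$$\left\{\frac{E\psi_2'(u)}{\varsigma_0}+o_p(1)\right\}\sqrt n(\widehat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\chi_i+\sqrt n\,B_n(\varsigma_0/\widehat\varsigma)+o_p(1).\tag{4}$$

*If D3 also holds, then*

$$\sqrt n(\widehat\theta-\theta)\xrightarrow{\mathcal D}N\big(0,\ \varsigma_0^2\,E\chi^2\,\{E\psi_2'(u)\}^{-2}\big).\tag{5}$$

*Without D3, but with known scale, (5) holds if and only if $\sqrt nB_n(1)\to0$.*

The quantity $E\chi^2$ is $\gamma^{(3)}$ in BBGP. The factor $\varsigma_0^2$ is absent there and appears in Bianco et al. (2020).

*Remark 4.1* Condition D1 holds when $\psi_2(v)$ and $v\psi_2'(v)$ are bounded, which BBGP assume for consistency with increasing scores. Their normality proof treats only a known scale, and then a bounded $\psi_2$ suffices.

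Condition D3 makes explicit the negligible bias invoked in their Remark 6.6. It can be checked from

$$(q_n-pf_n)(\mathbf w)=\int K(\mathbf v)\{p(\mathbf w+b\mathbf v)-p(\mathbf w)\}f(\mathbf w+b\mathbf v)\,d\mathbf v.\tag{6}$$

Here are two cases, both with $H$ bounded.

(i) Let $k=1$, $K\ge0$, $\int vK(v)\,dv=0$ and $nb^4\to0$. Let $f$ have bounded variation, be bounded away from zero on a compact interval and vanish outside it. Let $p$ be $C^2$ on that interval. Since $K$ has mass on both sides of zero, D2 holds. Expression (6) equals $bp'(w)\int vK(v)\{f(w+bv)-f(w)\}\,dv+O(b^2)$. As $\int|f(w+bv)-f(w)|\,dw=O(b|v|)$, its mean absolute value is $O(b^2)$, which gives D3.

(ii) For any $k$, let all moments of $K$ of orders $1,\dots,\ell-1$ vanish, mixed ones included, and let $nb^{2\ell}\to0$. Let $f$ and $p$ have bounded derivatives up to order $\ell$ on an open set outside which $f=0$. Let $p$ be constant within a fixed distance of its boundary. Then (6) vanishes near the boundary and is $O(b^\ell)$ elsewhere by Taylor's formula, so D3 holds.

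### 4.2 Some comments on the design conditions

BBGP use a kernel of order $\ell$ with $nb^{2\ell}\to0$ and $nb^{2k}\to\infty$, which forces $\ell>k$. Their condition NM8 also requires $\int v_j^2K>0$, so literally it can be met only when $k=1$ and $\ell=2$. We impose no sign conditions on the moments. The first example shows that their statement fails even in that literal case.

*Example 4.1* Let $w=x$ be integer valued, with $\pi_m=P(x=m)\propto(1+|m|)^{-4/3}$. Let $y=4x+\epsilon$, with $\epsilon$ uniform on $[-1,1]$, and let $\widehat\varsigma=\varsigma_0=1$. Take $p\ge1/2$ smooth, equal to $1$ on $(-\infty,0]$ and to $1/2$ on $[1,\infty)$. Take $\psi_2$ smooth and odd, with $\psi_2'>0$ on $(-2,2)$ and $\psi_2=1$ on $[2,\infty)$. With $K=I_{[-1/2,1/2]}$ and $b=n^{-1/3}$, conditions NM1–NM3 and NM6–NM8 of BBGP hold, and $\theta=0$.

The estimated probability is the response frequency at each value of $x$. Let $Z_n$ count the observations at values of $x$ where nobody responds. For $|\vartheta|\le1$,

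$$\sum_iW_i\psi_2(y_i-\vartheta)=\sum_i\psi_2(y_i-\vartheta)-Z_n.$$

We have $EZ_n/n\le\sum_m\pi_m(1-\pi_m/2)^{n-1}\to0$. Monotonicity in $\vartheta$ and the law of large numbers then show that $\widehat\theta$ is consistent.

The number of nonrespondents with $x_i>n$ is binomial with mean of order $n^{2/3}$. The expected number of tied pairs beyond $n$ is at most $n^2\sum_{m>n}\pi_m^2=O(n^{1/3})$. Hence $Z_n/\sqrt n\xrightarrow{p}\infty$. When $|\widehat\theta|\le1$ we have $Z_n\le|\sum_i\psi_2(y_i)|+n\|\psi_2'\|_\infty|\widehat\theta|$. Therefore $\sqrt n|\widehat\theta|\xrightarrow{p}\infty$.

The second example shows that D2, smoothness and a higher order kernel do not together make the bias negligible.

*Example 4.2* Let $\mathbf w=(x,t)$ be uniform on $[-1,1]^2$ and let $y=x+\epsilon$, with normal errors. Let $p=(2+x)/4$, $\psi_2(v)=v$ and $\widehat\varsigma=\varsigma_0=1$. Take $b=n^{-1/6}$ and the fourth order product kernel with factors $K_0(v)=\frac38(3-5v^2)I_{[-1,1]}(v)$. For $0\le s\le1$, put

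$$I_0(s)=\int_{-1}^sK_0=\tfrac12+\tfrac98s-\tfrac58s^3,\qquad I_1(s)=\int_{-1}^svK_0(v)\,dv=-\tfrac3{32}(1-s^2)(1-5s^2).$$

Then $q_n/f_n=p$ for $|x|\le1-b$, and $q_n/f_n=p\pm bI_1(s)/(4I_0(s))$ at $x=\pm(1-bs)$. Since $I_0\ge1/2$, D2 holds. Integration over the two boundary strips gives

$$B_n(1)=-\tfrac23b^2\int_0^1I_1/I_0+O(b^3).$$

Let $s_0=5^{-1/2}$. On $(0,1)$, both $I_1$ and $I_0-I_0(s_0)$ have the sign of $s-s_0$. Also $\int_0^1I_1=0$. Thus $\int_0^1I_1/I_0=\int_0^1I_1\{1/I_0-1/I_0(s_0)\}<0$. Since $\sqrt nb^2\to\infty$, Theorem 4.1 shows that (5) fails.

## 5 Concluding remarks

The proof for $\widehat{\boldsymbol\beta}$ relies on $t$ being a scalar, as it is in BBGP. The same argument applies when no responses are missing.

The proof for $\widehat\theta$ requires no smoothness of $r$. Conditioning on $\mathbf w$ gives

$$E\chi^2=E\{\psi_2^2(u)/p\}-E\{(1-p)r^2/p\},$$

and the first term is the corresponding quantity for known $p$. The variance reduction described by BBGP therefore holds under D1–D3. Their Theorem 4.2, on parametric models for $p$, is not treated here.

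## Appendix

Throughout, $C$ is a generic constant, $J=[1/2,2]$, and $|\cdot|_\infty$ is the largest absolute coordinate of a vector. For a function $\gamma$ on $\mathcal T$, $\|\gamma\|_\infty$ is its supremum norm and $\|\gamma\|_V$ is $\|\gamma\|_\infty$ plus its total variation.

### 6.1 Two lemmas

In both lemmas, $\kappa_n$, $\widehat s$ and $\gamma_n$ may depend on the data in any way.

**Lemma 6.1** *Let $0\le\kappa_n\xrightarrow{p}0$ and $\widehat s\xrightarrow{p}1$.*

(a) *If $(m_i,c_i)$ are i.i.d. nonnegative pairs with $Em_1<\infty$, then $n^{-1}\sum_im_i\min(1,\kappa_nc_i)\xrightarrow{p}0$.*

(b) *Let $F_n$ be random $C^1$ vector functions on $J$, of any dimensions, with $E|F_n'(s)|_\infty\le C$ for all $n$ and $s$. Then $|F_n(\widehat s)-F_n(1)|_\infty\xrightarrow{p}0$.*

*Proof* Fix $0<\kappa<1/2$. With probability tending to one, the two quantities are at most $n^{-1}\sum_im_i\min(1,\kappa c_i)$ and $\int_{1-\kappa}^{1+\kappa}|F_n'(s)|_\infty\,ds$, respectively. The expectations of these bounds tend to zero with $\kappa$, uniformly in $n$. Apply Markov's inequality. □

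**Lemma 6.2** *Let $(\xi_i,t_i)$ be i.i.d., where $\xi_i$ is a random $C^1$ function on $J$. Suppose that $E\sup_J(\xi_1^2+\xi_1'^2)<\infty$ and $E(\xi_1(s)\mid t_1)=0$ for each $s$. If $\widehat s\xrightarrow{p}1$ and $\|\gamma_n\|_V\xrightarrow{p}0$, then*

$$\frac1{\sqrt n}\sum_i\{\xi_i(\widehat s)-\xi_i(1)\}\xrightarrow{p}0,\qquad\frac1{\sqrt n}\sum_i\xi_i(\widehat s)\gamma_n(t_i)\xrightarrow{p}0.$$

*Proof* Sort the observations so that $t_{(1)}\le\dots\le t_{(n)}$, breaking ties by index. Let $F_n(s)$ have coordinates $F_{n,m}(s)=n^{-1/2}\sum_{i\le m}\xi_{(i)}(s)$, $1\le m\le n$.

Given $t_1,\dots,t_n$, the summands are independent and centered. By dominated convergence, so are their derivatives. Doob's $L^2$ inequality gives

$$E|F_n(1)|_\infty^2\le4E\xi_1(1)^2,\qquad E|F_n'(s)|_\infty^2\le4E\xi_1'(s)^2.$$

By Lemma 6.1(b), $|F_n(\widehat s)-F_n(1)|_\infty\xrightarrow{p}0$. This proves the first claim and shows that $|F_n(\widehat s)|_\infty=O_p(1)$. Summation by parts writes the second sum as

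$$F_{n,n}(\widehat s)\gamma_n(t_{(n)})-\sum_{m<n}F_{n,m}(\widehat s)\{\gamma_n(t_{(m+1)})-\gamma_n(t_{(m)})\},$$

whose absolute value is at most $|F_n(\widehat s)|_\infty\|\gamma_n\|_V$. □

### 6.2 Proof of the asymptotic normality of the regression estimator

Let $\widehat\gamma=\widehat g_{\boldsymbol\beta_0}-g_0$ and $\widehat{\mathbf v}=\nabla\widehat g_{\boldsymbol\beta_0}-\nabla g_{\boldsymbol\beta_0}$.

**A1.** The functions $g_{\boldsymbol\beta}$ and $\widehat g_{\boldsymbol\beta}$ are $C^2$ in $\boldsymbol\beta$. The functions $\nabla g_{\boldsymbol\beta_0}$ and $\nabla^2g_{\boldsymbol\beta_0}$ are bounded, and $\|\nabla^2g_{\boldsymbol\beta}-\nabla^2g_{\boldsymbol\beta_0}\|_\infty\to0$ as $\boldsymbol\beta\to\boldsymbol\beta_0$. For some neighborhood $\mathcal K$ of $\boldsymbol\beta_0$, $\sup_{\boldsymbol\beta\in\mathcal K}\|\nabla^2\widehat g_{\boldsymbol\beta}-\nabla^2g_{\boldsymbol\beta}\|_\infty\xrightarrow{p}0$.

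**A2.** The function $\widehat\gamma$ and each coordinate of $\widehat{\mathbf v}$ have supremum norm $o_p(n^{-1/4})$ and total variation $o_p(1)$.

**A3.** The score $\psi$ is $C^2$ and $\psi_1$ is $C^1$. The functions $\upsilon$, $\psi$, $\psi'$, $\psi''$, $v\psi'(v)$, $v\psi''(v)$, $\psi_1$ and $\psi_1'$ are bounded.

**A4.** $E\,a\|\mathbf z\|^2<\infty$, $E\psi_1'(\epsilon)\ne0$, and $\mathbf A$ is nonsingular.

*Remark 6.1* In the labels of BBGP, A1 follows from N1(a) and (d), A3 from N2, and A4 from N3, N5 and N6. The rates in A2 are N1(c).

Their N1(e) says that the $t$-derivatives of $\widehat\gamma$ and $\widehat{\mathbf v}$ are uniformly $o_p(1)$. We read this on a compact interval containing $\mathcal T$, the setting of the usual entropy bound for a $C^1$ ball. The variation is then at most the length of the interval times the derivative bound. If $\mathcal T$ is a finite union of intervals and points, bounds on $\mathcal T$ alone suffice, because each gap adds at most twice the supremum norm.

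*Proof of Theorem 3.1* Put $\widehat s=\sigma_0/\widehat\sigma$.

*Step 1: orthogonality.* We first derive the usual profile identity, equation (13) of BBGP. Let $\boldsymbol\beta$ differ from $\boldsymbol\beta_0$ by $h$ in coordinate $j$, and put $\Delta_h=hx_j+g_{\boldsymbol\beta}(t)-g_0(t)$. By A1, $\Delta_h=hz_j+O(h^2)$ uniformly. By (1) and the symmetry of $\epsilon$,

$$E\left[\frac ah\left\{\psi_1\left(\frac{\sigma_0\epsilon}{\sigma_{\boldsymbol\beta}}\right)-\psi_1\left(\frac{\sigma_0\epsilon-\Delta_h}{\sigma_{\boldsymbol\beta}}\right)\right\}\Bigm|\,t\right]=0.$$

The integrand is dominated by $Ca(1+\|\mathbf z\|)$ and tends to $a\psi_1'(\epsilon)z_j/\sigma_0$ as $h\to0$. Since $E\psi_1'(\epsilon)\ne0$, we obtain

$$E(a\mathbf z\mid t)=\mathbf 0.\tag{7}$$

*Step 2: the score.* We have $e_i(\boldsymbol\beta_0)=\widehat s\epsilon_i-\widehat\gamma(t_i)/\widehat\sigma$ and $\widehat{\mathbf z}_i(\boldsymbol\beta_0)=\mathbf z_i+\widehat{\mathbf v}(t_i)$. Expand $\psi(e_i)\widehat{\mathbf z}_i$ to first order in $(\widehat\gamma,\widehat{\mathbf v})$. By A2 and A3, the remainder is $(1+\|\mathbf z_i\|)\,o_p(n^{-1/2})$, uniformly in $i$. Hence

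$$\sqrt n\,\mathbf S_n(\boldsymbol\beta_0)=\frac1{\sqrt n}\sum_ia_i\Big\{\psi(\widehat s\epsilon_i)\mathbf z_i+\psi(\widehat s\epsilon_i)\widehat{\mathbf v}(t_i)-\widehat\sigma^{-1}\psi'(\widehat s\epsilon_i)\mathbf z_i\widehat\gamma(t_i)\Big\}+o_p(1).$$

Apply Lemma 6.2 with $\xi(s)$ equal in turn to $a\psi(s\epsilon)z_j$, $a\psi(s\epsilon)$ and $a\psi'(s\epsilon)z_j$. The first two are centered given $t$ by symmetry, and the third by (7). The moment condition follows from A3 and A4. Thus

$$\sqrt n\,\mathbf S_n(\boldsymbol\beta_0)=\frac1{\sqrt n}\sum_ia_i\psi(\epsilon_i)\mathbf z_i+o_p(1).\tag{8}$$

*Step 3: the slope.* Differentiating (2) gives

$$-\widehat\sigma\nabla\mathbf S_n(\boldsymbol\beta)=\frac1n\sum_ia_i\Big\{\psi'(e_i)\widehat{\mathbf z}_i\widehat{\mathbf z}_i^{\mathrm T}-\widehat\sigma\psi(e_i)\nabla^2\widehat g_{\boldsymbol\beta}(t_i)\Big\}.\tag{9}$$

All bounds in this step are uniform in $\boldsymbol\beta$ on the segment from $\boldsymbol\beta_0$ to $\widehat{\boldsymbol\beta}$. By A1, $\|\nabla^2\widehat g_{\boldsymbol\beta}-\nabla^2g_{\boldsymbol\beta_0}\|_\infty=o_p(1)$. Integrating along the segment and using A2 gives the same for the gradient and for the function itself. So there is $\kappa_n\xrightarrow{p}0$ such that, with $c_i=1+|\epsilon_i|+\|\mathbf x_i\|$,

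$$|e_i-\epsilon_i|\le\kappa_nc_i,\qquad\|\widehat{\mathbf z}_i-\mathbf z_i\|+\|\widehat\sigma\nabla^2\widehat g_{\boldsymbol\beta}-\sigma_0\nabla^2g_{\boldsymbol\beta_0}\|_\infty\le\kappa_n.$$

The functions $\psi$ and $\psi'$ are bounded and Lipschitz. When $\kappa_n\le1$, the $i$th summand of (9) therefore differs from

$$a_i\{\psi'(\epsilon_i)\mathbf z_i\mathbf z_i^{\mathrm T}-\sigma_0\psi(\epsilon_i)\nabla^2g_{\boldsymbol\beta_0}(t_i)\}$$

by at most $Ca_i(1+\|\mathbf z_i\|^2)\min(1,\kappa_nc_i)$. The displayed matrices are i.i.d. with mean $\mathbf A$. By Lemma 6.1(a) and the law of large numbers, (9) equals $\mathbf A+o_p(1)$.

Integration along the segment now gives $\widehat\sigma\mathbf S_n(\boldsymbol\beta_0)=\{\mathbf A+o_p(1)\}(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)$. The theorem follows from (8) and the central limit theorem. □

### 6.3 Proof of the asymptotic distribution of the marginal estimator

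**M1.** The score $\psi_2$ is $C^2$ with $\psi_2'$ and $\psi_2''$ bounded, $E\psi_2'(u)\ne0$, and $\inf p>0$.

**M2.** The kernel $K$ is bounded, has compact support and integrates to one. Moreover, $b\to0$ and $nb^{2k}\to\infty$.

Condition M1 collects NM1–NM3 of BBGP, and M2 follows from their NM7 and NM8.

*Proof of Theorem 4.1* Write $O_i=(y_i,\mathbf w_i,\delta_i)$ and $\widehat s=\varsigma_0/\widehat\varsigma$. By Lebesgue's differentiation theorem, $f_n\to f$ and $q_n\to pf$ almost everywhere. With D2, this gives, almost surely,

$$|\omega_n(\mathbf w)|\le C,\qquad\omega_n(\mathbf w)\to1/p(\mathbf w).\tag{10}$$

*Step 1: the weights.* Put

$$L_{ij}=\frac{K_{ij}\{1-\omega_n(\mathbf w_i)\delta_j\}}{q_n(\mathbf w_i)},\qquad T_i=\frac1n\sum_jL_{ij},\qquad V_i=\frac1n\sum_j\left\{\frac{K_{ij}\delta_j}{q_n(\mathbf w_i)}-1\right\}.$$

Then $W_i=\delta_i\{\omega_n(\mathbf w_i)+T_i/(1+V_i)\}$ identically.

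In both sums, every term is bounded by $Cb^{-k}$. Given $O_i$, the terms with $j\ne i$ are i.i.d. and centered, with variance at most $Cb^{-k}$. For at most $n$ such terms, $E(\sum X_j)^4\le nEX^4+3n^2(EX^2)^2$. Hence

$$E\sum_i(T_i^4+V_i^4)\le\frac{Cn}{(nb^k)^2}=\frac C{nb^{2k}}\to0.\tag{11}$$

In particular, $\max_i(|T_i|+|V_i|)\xrightarrow{p}0$. Set $R_i=L_{ii}/n-T_iV_i/(1+V_i)$. By (11) and $\sum_i(L_{ii}/n)^2\le C/(nb^{2k})$,

$$W_i=\delta_i\Big\{\omega_n(\mathbf w_i)+\frac1n\sum_{j\ne i}L_{ij}+R_i\Big\},\qquad\sum_iR_i^2\xrightarrow{p}0.\tag{12}$$

*Step 2: the linear part.* For a square integrable $h=h(y)$, define

$$\Lambda_n(h)=\frac1{\sqrt n}\sum_i\Big[\delta_ih_i\Big\{\omega_n(\mathbf w_i)+\frac1n\sum_{j\ne i}L_{ij}\Big\}-E\,\delta h\omega_n(\mathbf w)\Big].$$

We claim that

$$E\Lambda_n(h)^2\le CEh^2,\qquad\Lambda_n(\psi_2(u))=\frac1{\sqrt n}\sum_i\chi_i+o_p(1).\tag{13}$$

For $i\ne j$, let $m_n(O_j)=E(\delta_ih_iL_{ij}\mid O_j)$ and $D_{ij}=\delta_ih_iL_{ij}-m_n(O_j)$. Since $E(L_{ij}\mid O_i)=0$, the variable $D_{ij}$ is centered given either observation. Terms belonging to different unordered pairs are therefore uncorrelated, and

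$$E\Big(n^{-3/2}\sum_{i\ne j}D_{ij}\Big)^2\le\frac{2ED_{12}^2}n\le\frac{CEh^2}{nb^k}.$$

The rest of $\Lambda_n(h)$ is $n^{-1/2}$ times a sum of i.i.d. copies of the centered variable

$$\delta h\omega_n(\mathbf w)-E\,\delta h\omega_n(\mathbf w)+(1-1/n)\,m_n(O).\tag{14}$$

Let $r_h=E(h\mid\mathbf w)$ and $\phi_n=r_hpf/q_n$. Set $r_h$, $\phi_n$ and their multiples equal to zero where $f=0$. By the missing at random assumption,

$$m_n(O)=(K_n*\phi_n)(\mathbf w)-\delta\,\big(K_n*(\omega_n\phi_n)\big)(\mathbf w).$$

Both $\phi_n$ and $\omega_n\phi_n$ are dominated by $C|r_h|f$, and $\int r_h^2f^2\le CEh^2$. They converge almost everywhere, hence in $L^2(\mathbb R^k)$, to $r_h$ and $r_h/p$ respectively.

On $L^2(\mathbb R^k)$, convolution with $K_n$ has norm at most $\int|K|$ and converges strongly to the identity. As $f$ is bounded, $Em_n^2\le CEh^2$ and $m_n\to(1-\delta/p)r_h$ in mean square. Together with (10), this shows that (14) has variance at most $CEh^2$, and that it tends to $\chi$ in mean square when $h=\psi_2(u)$. This proves (13).

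*Step 3: scale and slope.* By (13) and D1, Lemma 6.1(b) applies to $F_n(s)=\Lambda_n(\psi_2(su))$, whose derivative is $\Lambda_n(u\psi_2'(su))$. Hence $F_n(\widehat s)=F_n(1)+o_p(1)$. For a known scale this is trivial.

By the Cauchy–Schwarz inequality and (12),

$$\frac1{\sqrt n}\sum_iH_i|R_i|\le\Big(\frac1n\sum_iH_i^2\Big)^{1/2}\Big(\sum_iR_i^2\Big)^{1/2}\xrightarrow{p}0.$$

Also $E\,\delta\psi_2(su)\omega_n(\mathbf w)=B_n(s)$, because $E\psi_2(su)=0$. Thus (12) and (13) give

$$\frac1{\sqrt n}\sum_iW_i\psi_2(\widehat su_i)=\frac1{\sqrt n}\sum_i\chi_i+\sqrt nB_n(\widehat s)+o_p(1).$$

By (3) and the mean value theorem, the left side equals

$$\frac{\sqrt n(\widehat\theta-\theta)}{\widehat\varsigma}\cdot\frac1n\sum_iW_i\psi_2'(\widehat su_i-\zeta_n)$$

for some $\zeta_n\xrightarrow{p}0$. From (10) and (11), $n^{-1}\sum_i|W_i-\delta_i/p(\mathbf w_i)|\xrightarrow{p}0$. Moreover,

$$|\psi_2'(\widehat su_i-\zeta_n)-\psi_2'(u_i)|\le C\min\{1,(|\widehat s-1|+|\zeta_n|)(1+|u_i|)\}.$$

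By Lemma 6.1(a) and the law of large numbers, the last average tends in probability to $E\psi_2'(u)$. This proves (4).

Finally, $\chi$ is centered and square integrable, so the central limit theorem applies to $n^{-1/2}\sum_i\chi_i$. Conditions D2 and D3 give $\sqrt nB_n(\widehat s)\xrightarrow{p}0$, and (5) follows. For a known scale, $\sqrt nB_n(1)$ is a deterministic shift in (4), which preserves the limit law exactly when it tends to zero. □
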